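\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[margin=1.1in]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cO}{\mathcal{O}}

\begin{document}
\title{Sharp Trade-Off Between Sampling Cost and Convergence Rate for Variance-Reduced Zeroth-Order Gradient Tracking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The variance-reduced estimator of Mu, Tang, Song and Li lets gradient tracking run on $\cO(1)$ function values per agent and iteration. Its proven oracle complexity $\cO(d/\epsilon)$, however, equals that of the $2d$-point estimator it replaces. We ask how much the estimator really gains, and which property of the network decides this. For every symmetric mixing matrix we determine, up to absolute constants, the best rate the method can reach with an average of $B$ queries per agent and iteration. For a lazy mixing matrix on $N$ agents with spectral gap $1-\sigma$ and Kemeny constant of order $\cK$, smooth nonconvex problems take $\Theta(\Lambda_B/\epsilon)$ iterations, where
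\[
\Lambda_B\asymp\frac{1}{1-\sigma}+\sqrt{\frac{d\,\cK}{NB}}+\frac{d}{B\sqrt N}.
\]
Gradient dominated problems with condition number $\kappa\ge20$ take $\Theta((\kappa\Lambda_B+d/B)\ln(1/\epsilon))$ iterations. Both rates are attained when each agent samples in proportion to the number of times a random walk returns to it between two refreshes. No step-size, refresh probability or division of the budget does better.
\end{abstract}

\section{Introduction}

Suppose that $N$ agents, linked by a communication network, wish to minimize
\begin{equation}\label{eq:problem}
f(x)=\frac1N\sum_{i=1}^N f_i(x),\qquad x\in\R^d .
\end{equation}
Agent $i$ can evaluate the smooth, possibly nonconvex function $f_i$, but not its gradient.

Gradient tracking~\cite{qu,nedic} solves the first-order version of this problem with a constant step-size. Tang, Zhang and Li~\cite{tang} combined it with the $2d$-point finite-difference estimator (GT-$2d$), and observed a tension between the convergence rate and the number of queries per iteration. Mu, Tang, Song and Li~\cite{mu} addressed it with a variance-reduced gradient estimator (VR-GE) modeled on PAGE~\cite{page}. Each agent refreshes its whole estimate with probability $p$, and otherwise updates one random coordinate. Zhang and Tang~\cite{zhang} later treated composite finite sums with strongly convex local functions, without full refreshes.

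The analysis in~\cite{mu} leaves the value of the randomization open. It gives $\cO(d/\epsilon)$ queries per agent both for $p=1/d$ and for $p=1$, which is GT-$2d$, and a worse bound in between. The experiments in the same paper favor small $p$. The network enters the bound only through the spectral gap. We therefore ask: \emph{on a given network, what convergence rate does a given sampling cost buy?}

Earlier work suggests parts of the answer. With a central server, recursive zeroth-order estimators need $\cO(d\sqrt N/\epsilon)$ queries in total at small $\epsilon$~\cite{spider,ji}. The same gain of $\sqrt N$ is known for decentralized first-order finite sums, both with one mixing step per iteration~\cite{xin} and with several~\cite{destress,dearest}. Refined analyses of gradient tracking separate the two ends of the spectrum~\cite{koloskova,ay}, and an eigenvalue near $-1$ is known to amplify additive noise cubically~\cite{acs}. The Kemeny constant governs consensus under additive noise~\cite{jo}. Closest in spirit, Vogels, Hendrikx and Jaggi~\cite{vogels} relate the step-size of decentralized SGD to an effective number of neighbors defined by a random walk. To our knowledge, matching necessary and sufficient step-size conditions on general networks have not been given for gradient tracking with a recursive estimator.

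\begin{table}[t]
\centering\small
\caption{Queries per Agent for Methods with One Mixing Step per Update (Lazy Mixing Matrix)}
\label{tab:compare}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{lccc}
\toprule
& smooth nonconvex & gradient dominated & queries per iteration\\
\midrule
GT-$2d$~\cite{tang} & $\cO\big(\frac{d}{(1-\sigma)^2\epsilon}\big)$ & $\cO\big(\frac{d\kappa^{4/3}}{(1-\sigma)^2}\ln\frac1\epsilon\big)$ & $\Theta(d)$\\
VR-GE~\cite{mu} & $\cO\big(\frac{d}{(1-\sigma)^2\epsilon}\big)$ & $\cO\big(\frac{d\kappa}{(1-\sigma)^2}\ln\frac1\epsilon\big)$ & $\Theta(1)$\\
Distributed ZIVR$^\dagger$~\cite{zhang} & -- & $\tilde\cO\big((d\kappa+\frac1{1-\sigma})\ln\frac1\epsilon\big)$ & $\Theta(1)$\\
\textbf{Theorem~\ref{thm:tradeoff}} & $\cO\big(d+\frac{\Lambda_\star}{\epsilon}\big)$ & $\cO\big((d+\kappa\Lambda_\star)\ln\frac1\epsilon\big)$ & $\Theta(1)$\\
\bottomrule
\end{tabular}

\smallskip
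$\Lambda_\star=\frac1{1-\sigma}+\sqrt{d\cK/N}+d/\sqrt N$, where $\cK/N\le\frac1{1-\sigma}$. \quad $^\dagger$Each $f_i$ is strongly convex.
\end{table}

In this paper we answer the question on every symmetric network, allowing each agent its own number of sampled coordinates. We prove a sufficient step-size condition in terms of random-walk return numbers (Theorems~\ref{thm:smooth} and~\ref{thm:pl}) and a necessary one (Theorem~\ref{thm:necessary}). They coincide when the budget is divided in proportion to the return numbers, which gives the whole trade-off curve (Theorem~\ref{thm:tradeoff}). Table~\ref{tab:compare} compares the resulting complexities with earlier ones. The spectral gap does not determine the answer: two networks with the same size and gap can differ by a factor $\sqrt d$. Our lower bounds concern this algorithm, under every tuning and in the mean-square sense used in~\cite{mu}. They are not oracle lower bounds for all methods.

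\medskip
\noindent\textbf{Notations:} We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ if also $b\lesssim a$. The letters $c,C$ denote positive absolute constants. Standard basis vectors are $e_l$, and $J=\frac1N\one\one^T$. A vector $x\in\R^{Nd}$ stacks the local vectors $x_i$, whose average is $\bar x$. An $N\times N$ matrix acts on it through its Kronecker product with $I_d$. For a sequence $(a^k)$ we put $\Delta a^0=0$ and $\Delta a^k=a^k-a^{k-1}$, and $\hat a(w)=\sum_{k\ge0}a^kw^k$ is its formal power series.

\section{Formulation And Preliminaries}
\subsection{Problem Formulation}

Throughout, $N\ge2$ and $d\ge2$. The agents communicate through a symmetric matrix $W$ with $W\one=\one$ and $\sigma=\|W-J\|_2<1$. Its eigenvalues are $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_N>-1$, with orthonormal eigenvectors $\phi_1=\one/\sqrt N,\phi_2,\dots,\phi_N$. We call $W$ \emph{lazy} if its entries are nonnegative and $W_{ii}\ge\frac12$ for all $i$. A lazy matrix is positive semidefinite. The objectives satisfy one of the two assumptions of~\cite{mu}.

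\begin{assumption}\label{as:smooth}
Every $\nabla f_i$ is $L$-Lipschitz, and $f^*=\inf f>-\infty$.
\end{assumption}

\begin{assumption}\label{as:pl}
Assumption~\ref{as:smooth} holds, and $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^*)$ for all $x$, where $0<\mu\le L$. We put $\kappa=L/\mu$.
\end{assumption}

\subsection{Preliminaries on Gradient Estimators}

The coordinate and $2d$-point estimators with radius $u>0$ are
\[
G^{(c)}_{f_i}(x,u,l)=d\,\frac{f_i(x+ue_l)-f_i(x-ue_l)}{2u}\,e_l,\qquad
G^{(2d)}_{f_i}(x,u)=\frac1d\sum_{l=1}^dG^{(c)}_{f_i}(x,u,l).
\]
The latter is exact on quadratics. In general~\cite{tang},
\begin{equation}\label{eq:bias}
\big\|G^{(2d)}_{f_i}(x,u)-\nabla f_i(x)\big\|\le\tfrac12uL\sqrt d .
\end{equation}

\section{Our Algorithm}

Algorithm~\ref{alg} lets agent $i$ sample $b_i\ge1$ coordinates. With all $b_i=1$ it is the algorithm of~\cite{mu}, with a common radius. Put $q=1-p$ and $\bar b=\frac1N\sum_ib_i$. The \emph{sampling cost}, meaning the expected number of queries per iteration averaged over the agents, is $2dp+4q\bar b$.

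\begin{algorithm}[h]
\caption{Gradient Tracking with VR-GE and Agent-Dependent Batches}\label{alg}
Parameters: $\alpha>0$, $p\in(0,1]$, integers $b_i\ge1$, radii $u^k>0$.\\
Start from $x_i^0=0$ and $s_i^0=g_i^0=G^{(2d)}_{f_i}(0,u^0)$. For $k=1,2,\dots$, agent $i$ does the following.
\begin{enumerate}
\item Set $x_i^k=\sum_jW_{ij}(x_j^{k-1}-\alpha s_j^{k-1})$.
\item Draw $\zeta_i^k\sim\mathrm{Ber}(p)$ and uniform coordinates $l_1,\dots,l_{b_i}$. All draws are independent.
\item If $\zeta_i^k=1$, set $g_i^k=G^{(2d)}_{f_i}(x_i^k,u^k)$. Otherwise set
\[
g_i^k=g_i^{k-1}+\frac1{b_i}\sum_{j=1}^{b_i}\Big[G^{(c)}_{f_i}(x_i^k,u^k,l_j)-G^{(c)}_{f_i}(x_i^{k-1},u^{k-1},l_j)\Big].
\]
\item Set $s_i^k=\sum_jW_{ij}(s_j^{k-1}+g_j^k-g_j^{k-1})$.
\end{enumerate}
\end{algorithm}

The choice of the $b_i$ is guided by a feedback loop. An agent's estimation noise is proportional to its last displacement. That noise spreads through the network and displaces other agents, which creates new noise. The energy left $t$ mixing steps after a unit error at agent $i$ is $\|W^te_i\|^2=[W^{2t}]_{ii}$, a return probability. Accordingly, define the \emph{return numbers} and \emph{noise levels}
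\begin{equation}\label{eq:R}
R_i=\big[\psi(W)(I-qW)^{-1}\big]_{ii},\qquad \psi(\lambda)=\frac{8\lambda^4}{(1+\lambda)^3},\qquad \omega_i=\frac{q(d-1)}{b_i},
\end{equation}
and let $\bar R=\frac1N\sum_iR_i$. The eigenvalue $\lambda_1$ contributes $1/(Np)$ to each $R_i$, and the other contributions are nonnegative.

On $[0,1]$ we have $\lambda^4\le\psi(\lambda)\le\min\{1,8\lambda^4\}$. So for lazy $W$, $R_i\asymp\sum_{t\ge0}q^t[W^t]_{ii}$. This is the expected number of visits to $i$ of a random walk that starts at $i$ and stops at the next refresh.

For a budget $16\le B\le d$ we propose
\begin{equation}\label{eq:tuning}
p=\frac{B}{4d},\qquad b_i=\Big\lceil\frac{B}{16}\cdot\frac{R_i}{\bar R}\Big\rceil .
\end{equation}
These parameters do not depend on the objectives.

\section{Convergence Results}

We measure stationarity and consensus together, and also track the optimality gap:
\[
\cM^k=\E\|\nabla f(\bar x^k)\|^2+\frac{L^2}N\sum_i\E\|x_i^k-\bar x^k\|^2,\qquad \delta^k=\E f(\bar x^k)-f^* .
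\]
The step-size is governed by
\[
\Gamma=\frac1{1-\lambda_2}+\frac1{(1+\lambda_N)^2},\qquad
\Lambda=\Gamma+\max_i\sqrt{\omega_iR_i},\qquad
\bar\Lambda=\Gamma+\sqrt{\bar\omega\bar R},
\]
where $\bar\omega=q(d-1)/\bar b$. Note that $1\le\frac1{1-\sigma}\le\Gamma\le\bar\Lambda\le\Lambda$. The initial disagreement enters through
\[
S_0=\frac{\Gamma_0}N\sum_i\|g_i^0-\bar g^0\|^2,\qquad \Gamma_0=\frac1{1-\lambda_2}+\frac1{(1+\lambda_N)^3}.
\]
If $W\succeq0$, then $\Gamma\asymp\Gamma_0\asymp1/(1-\sigma)$.

\begin{theorem}\label{thm:smooth}
Under Assumption~\ref{as:smooth}, if $\alpha L\le c/\Lambda$, then for all $k\ge1$,
\[
\frac1k\sum_{\tau=0}^{k-1}\cM^\tau\le\frac Ck\Big(\frac{\delta^0}\alpha+S_0+\Lambda^2L^2d\sum_{\tau=0}^k(u^\tau)^2\Big).
\]
\end{theorem}

\begin{theorem}\label{thm:pl}
Under Assumption~\ref{as:pl}, if $\alpha L\le c/\Lambda$ and $\eta=\min\{\alpha\mu,p/4\}$, then
\[
\frac{\delta^k}\alpha+\cM^k\le C(1-\eta)^k\Big(\frac{\delta^0}\alpha+S_0\Big)+C\Lambda^2L^2d\sum_{\tau=0}^k(1-\eta)^{k-\tau}(u^\tau)^2 .
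\]
\end{theorem}

For $b_i=1$, the condition in~\cite{mu} has $(1-\sigma)^{-2}\sqrt{(qd+1)/p}$ in place of $\Lambda$. Up to a constant, this is never smaller than $\Lambda$.

For the converse, let $\cQ_\mu$ be the set of instances
\[
f_i(x)=\tfrac12h_i\|x\|^2+a_i^Tx,\qquad |h_i|\le L,\qquad \tfrac1N\textstyle\sum_ih_i\ge\mu,\qquad a_i\in\R^d .
\]
They satisfy both assumptions, and $f$ is strongly convex.

\begin{theorem}\label{thm:necessary}
Let $0<\mu\le L/20$ and $\alpha'=\min\{\alpha,p/\mu\}$. If $\cM^k\to0$ on every instance in $\cQ_\mu$, then:
\begin{enumerate}
\item[(i)] $\alpha'L\le C/\bar\Lambda$;
\item[(ii)] $\alpha L\sqrt{\omega_i}\,[W^2]_{ii}\le1$ for every $i$;
\item[(iii)] if $W$ is lazy and the $b_i$ are equal, $\alpha'L\le C\sqrt{1+\ln\Gamma}/\Lambda$.
\end{enumerate}
\end{theorem}

If the algorithm converges on all smooth problems, we may take $\mu$ so small that $\alpha'=\alpha$. The step-size of Theorem~\ref{thm:smooth} is then optimal up to a constant whenever $R_i/b_i$ has the same order for all agents. This holds for the algorithm of~\cite{mu} on every vertex-transitive network, at every $p$. On every lazy network, its step-size is determined within a factor $\cO(\sqrt{1+\ln\Gamma})$.

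To state the trade-off, put $\Phi=L\delta^0+S_0/\Gamma$ and
\[
\cK=\sum_{m=2}^N\frac{\psi(\lambda_m)}{1-\lambda_m},\qquad
\Lambda_B=\Gamma+\sqrt{\frac{d\,\cK}{NB}}+\frac d{B\sqrt N}.
\]
For lazy $W$, $1+\cK$ has the order of the Kemeny constant $\sum_{m\ge2}(1-\lambda_m)^{-1}$, and either may be used in $\Lambda_B$. This follows from $\psi\le1$, from $\frac1{1-\lambda}\le4+\frac{\lambda^4}{1-\lambda}$, and from $N\le16\operatorname{tr}W^4\le16(1+\cK)$.

\begin{theorem}\label{thm:tradeoff}
Let $16\le B\le d$.
\begin{enumerate}
\item[(i)] The choice~\eqref{eq:tuning} has sampling cost at most $B$. Take $\alpha L=c/\Lambda$. Under Assumption~\ref{as:smooth}, if $\Lambda_BLd\sum_k(u^k)^2\le\delta^0$, then
\[
\sum_{k\ge0}\cM^k\lesssim\Lambda_B\Phi .
\]
Under Assumption~\ref{as:pl}, if $u^k\le u^0(1-\eta)^k$, then
\[
\limsup_{k\to\infty}(\cM^k)^{1/k}\le1-\frac c{\kappa\Lambda_B+d/B}.
\]
\item[(ii)] Take any parameters with sampling cost at most $B$. Some quadratic instance with $\delta^0>0$ has $\sum_k\cM^k\gtrsim\Lambda_B\Phi$, or some quadratic instance has $\sum_k\cM^k=\infty$. For every $\kappa\ge20$, some instance in $\cQ_{L/\kappa}$ has
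\[
\limsup_{k\to\infty}(\cM^k)^{1/k}\ge1-\frac C{\kappa\Lambda_B+d/B}.
\]
\end{enumerate}
\end{theorem}

Thus, as $\epsilon\to0$, the best tuning needs $\Theta(\Lambda_B\Phi/\epsilon)$ iterations in the worst case to bring the running average of $\cM^k$ below $\epsilon$. We note two consequences.

1) As $B$ grows, the iteration count falls first like $1/B$, then like $1/\sqrt B$, and then stays constant. Some of these regimes may be empty.

2) The query count $B\Lambda_B\Phi/\epsilon$ increases with $B$, so a constant budget is the most query-efficient. For $W\succeq0$ and $d\ge N/(1-\sigma)$, its leading term is $d\,\Phi/(\sqrt N\epsilon)$. This beats GT-$2d$, run with its best step-size, by a factor of order $\sqrt N/(1-\sigma)$.

\section{Theoretical Analysis}

Replacing $f_i$ by $f_i/L$ and $\alpha$ by $\alpha L$, we assume $L=1$ in all proofs. We treat the algorithm as a linear filter in feedback with its own noise. Small-gain arguments for gradient tracking go back to~\cite{nedic}, and the mean-square small-gain principle to~\cite{lu,elia}. The proofs below do not rely on the theorems of these papers.

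\subsection{The Variance of VR-GE}

Put $y_i^k=G^{(2d)}_{f_i}(x_i^k,u^k)$ and $r^k=g^k-y^k$, so that $r^0=0$. Put $\xi^0=0$ and $\xi^k=r^k-qr^{k-1}$ for $k\ge1$.

\begin{lemma}\label{lem:variance}
Given the draws before iteration $k$, the vectors $\xi_1^k,\dots,\xi_N^k$ are independent and have mean zero. Hence the $\xi_i^k$ are pairwise orthogonal in mean square. Moreover,
\begin{align}
\E\|r_i^k\|^2&=q\,\E\|r_i^{k-1}\|^2+\omega_i\,\E\|\Delta y_i^k\|^2,\label{eq:r}\\
\E\|\xi_i^k\|^2&=pq\,\E\|r_i^{k-1}\|^2+\omega_i\,\E\|\Delta y_i^k\|^2.\label{eq:xi}
\end{align}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:variance}.
\end{proof}

Steps 1 and 4 read $(I-wW)\hat x=-\alpha wW\hat s$ and $(I-wW)\hat s=g^0+W\widehat{\Delta g}$. Since $\Delta g=\Delta y+\Delta r$ and $\hat r=\hat\xi/(1-qw)$, we obtain
\begin{equation}\label{eq:filter}
\hat x=-\alpha w\,(I-wW)^{-2}\Big[Wg^0+W^2\widehat{\Delta y}+\frac{1-w}{1-qw}\,W^2\hat\xi\Big].
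\end{equation}
Averaging the same two steps gives $\bar s^k=\bar g^k$ and $\bar x^{k+1}=\bar x^k-\alpha\bar g^k$.

\subsection{Proof of Theorems~\ref{thm:smooth} and~\ref{thm:pl}}

Fix a horizon $k$ and a number $0\le\eta\le\frac14\min\{p,1/\Gamma\}$, and let $\rho=(1-\eta)^{-1/2}$. For a sequence in $\R^{Nd}$ define
\[
\|a\|_*^2=\frac1N\sum_{\tau=0}^k\rho^{2\tau}\E\|a^\tau\|^2 .
\]
A sequence in $\R^d$ is identified with $N$ stacked copies of itself. These norms are finite, since $k$ iterations have finitely many outcomes. Let $z=(I-J)x$ and $U^2=d\sum_{\tau=0}^k\rho^{2\tau}(u^\tau)^2$.

The first lemma bounds the filters in~\eqref{eq:filter}. We write $\langle\cdot\rangle$ for the mean over the circle $|w|=\rho$.

\begin{lemma}\label{lem:filter}
Let $\lambda=\lambda_m$ with $m\ge2$. Let $\chi(w)$ be either $1/\Gamma$ or $1-w$, and put $\varphi(w)=\chi(w)(1-\lambda w)^{-2}$. Then
\[
\langle|\varphi|^2\rangle\lesssim\Gamma_0,\qquad
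\max_{|w|=\rho}|\varphi|\lesssim\Gamma,\qquad
\Big\langle\Big|\lambda^2\varphi\,\frac{1-w}{1-qw}\Big|^2\Big\rangle\lesssim\frac{\psi(\lambda)}{1-q\lambda}.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:filter}.
\end{proof}

The second lemma closes the feedback loop.

\begin{lemma}\label{lem:loop}
If $\alpha\Lambda\le c$, then
\[
\|z\|_*^2+\|\bar g-\nabla f(\bar x)\|_*^2\lesssim\Lambda^2\|\Delta\bar x\|_*^2+\Xi,\qquad\text{where }\ \Xi=S_0+\Lambda^2U^2 .
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:loop}.
\end{proof}

Take $c\le\frac14$, so that $\alpha\le\frac14$. Smoothness and the identity $2a^Tb=\|a\|^2+\|b\|^2-\|a-b\|^2$ give the descent inequality of~\cite{page}:
\begin{equation}\label{eq:descent}
\delta^{\tau+1}\le\delta^\tau-\frac\alpha2\E\|\nabla f(\bar x^\tau)\|^2-\frac1{4\alpha}\E\|\Delta\bar x^{\tau+1}\|^2+\frac\alpha2\E\|\bar g^\tau-\nabla f(\bar x^\tau)\|^2 .
\end{equation}

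For Theorem~\ref{thm:smooth}, take $\eta=0$, sum~\eqref{eq:descent} over $\tau<k$, and apply Lemma~\ref{lem:loop}. For small $c$ we have $C\alpha\Lambda^2\le1/(8\alpha)$, so
\[
\frac\alpha2\sum_{\tau<k}\E\|\nabla f(\bar x^\tau)\|^2+\frac1{8\alpha}\|\Delta\bar x\|_*^2\le\delta^0+C\alpha\Xi .
\]

For Theorem~\ref{thm:pl}, the stated $\eta$ is admissible because $\alpha\mu\le c/\Gamma$. By gradient dominance, the first two terms on the right of~\eqref{eq:descent} sum to at most $\rho^{-2}\delta^\tau$. Multiplying by $\rho^{2\tau+2}$ and summing gives, in the same way,
\[
\rho^{2k}\delta^k+\frac1{8\alpha}\|\Delta\bar x\|_*^2\le\delta^0+C\alpha\Xi .
\]

In both cases $\Lambda^2\|\Delta\bar x\|_*^2\le\alpha^{-2}\|\Delta\bar x\|_*^2\lesssim\delta^0/\alpha+\Xi$. Lemma~\ref{lem:loop} then gives $\|z\|_*^2\lesssim\delta^0/\alpha+\Xi$, which bounds the consensus errors. This proves Theorem~\ref{thm:smooth}. Together with $\E\|\nabla f(\bar x^k)\|^2\le2\delta^k$, it proves Theorem~\ref{thm:pl}. \qed

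\begin{remark}
The proof also covers first-order local finite sums with $m$ components that are $L$-smooth in mean square. Use exact local gradients for refreshes and one sampled component for increments. Then~\eqref{eq:r} and~\eqref{eq:xi} hold as upper bounds with $\omega_i=1$ and with $\Delta x_i$ in place of $\Delta y_i$. The proof of Lemma~\ref{lem:loop} runs with $\|\Delta x\|_*$ in place of $\|\Delta y\|_*$ and $U=0$. For $p=1/m$ and $W\succeq0$ this gives $\Lambda\lesssim\sqrt{m/N}+(1-\sigma)^{-1}$. The corresponding factor for GT-SARAH~\cite{xin}, whose analysis also allows directed networks, is $\sqrt{m/N}+(m/N)^{1/3}(1-\sigma)^{-1}+(1-\sigma)^{-2}$.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:necessary}}

Let $H=\operatorname{diag}(h_i)$ be the curvatures of an instance in $\cQ_\mu$. Define
\[
A(w)=W(I-wW)^{-1},\qquad M(w)=I+\alpha w(1-w)AHA,\qquad
F(w)=\frac{\alpha w(1-w)^2}{1-qw}\,AM^{-1}A .
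\]
Write $F(w)=\sum_tF_tw^t$. Up to sign, $F$ is the closed-loop filter from the noise to the displacements.

\begin{lemma}\label{lem:necessary}
Suppose that $\cM^k\to0$ for this $H$ and all linear terms $a_i$. Then $M(w)\succ0$ for $-1<w<1$, and the series of $F$ converges for $|w|<1$. If also $p<1$ and all $h_i\ne0$, then every $v\in\R^N$ with nonnegative entries satisfies
\begin{equation}\label{eq:schur}
\sum_{i,j}v_iv_j\sum_t[F_t]_{ij}^2\le\sum_i\frac{v_i^2}{\omega_ih_i^2}.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:necessary}.
\end{proof}

\begin{lemma}\label{lem:H}
There are a diagonal matrix $H_0$ with $\operatorname{tr}H_0=0$ and $\|H_0\|_2\le1$, and a unit vector $\phi\in\operatorname{span}\{\phi_1,\phi_2\}$, such that $\phi^TH_0\phi\le-\frac18$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:H}.
\end{proof}

We bound sums of squared coefficients from below by evaluating at one real point. By the Cauchy--Schwarz inequality,
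\begin{equation}\label{eq:point}
\sum_t\beta_t^2\ge(1-w^2)\Big(\sum_t\beta_tw^t\Big)^2,\qquad -1<w<1 .
\end{equation}

\emph{Step 1: $\alpha\Gamma\lesssim1$.} Take $H=I$, and let $x^*\neq 0$ be the minimizer. Since $\E r^k=0$, we have $\E\bar x^k-x^*=-(1-\alpha)^kx^*$. Hence $\alpha<2$. It remains to treat the cases $\lambda_N<-\frac12$ and $\lambda_2\ge\frac12$.

If $\lambda=\lambda_N<-\frac12$, then $\phi_N^TM(\lambda)\phi_N>0$ says that $(1-\lambda^2)^2>\alpha|\lambda|^3(1-\lambda)$. Thus $\alpha\le12(1+\lambda_N)^2$.

If $\lambda_2\ge\frac12$, put $\gamma=1-\lambda_2$, $w=\lambda_2$ and $H=(1-\mu)H_0+\mu I$. Since $\mu\le\frac1{20}$, we have $\phi^TH\phi\le-\frac1{15}$. On $\operatorname{span}\{\phi_1,\phi_2\}$ the eigenvalues of $A(w)$ are at least $1/(3\gamma)$. So $\phi=Av$ for some $v$ with $\|v\|\le3\gamma$, and
\[
0<v^TMv=\|v\|^2+\alpha\lambda_2\gamma\,\phi^TH\phi\le9\gamma^2-\alpha\gamma/30 .
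\]
Thus $\alpha\le270\gamma$.

If $p=1$, all $\omega_i$ vanish and the theorem is proved. Assume from now on that $p<1$.

\emph{Step 2: the eigenvalues $\lambda_2,\dots,\lambda_N$.} Take $H=I$. Then $F(w)$ is a function of $W$, with eigenvalues
\begin{equation}\label{eq:scalar}
F(w,\lambda)=\frac{\alpha w(1-w)^2\lambda^2}{(1-qw)\big[(1-w\lambda)^2+\alpha w(1-w)\lambda^2\big]} .
\end{equation}
Since $F_1=\alpha W^2$, inequality~\eqref{eq:schur} with $v=e_i$ proves (ii). With $v=\one$ it gives $\sum_t\|F_t\|_F^2\le N/\bar\omega$. The left side is the sum, over all eigenvalues, of the squared coefficients of~\eqref{eq:scalar}. Fix $\lambda=\lambda_m$ with $m\ge2$.

If $\lambda\ge-\frac12$, take $w=1-\theta$ with $\theta=(1-q\lambda)/4\le\frac38$. Then $p\le4\theta$ and $1-\lambda\le6\theta$. Step 1 gives $\alpha\lesssim1-\lambda\lesssim\theta$. The denominator of~\eqref{eq:scalar} is therefore $\lesssim\theta^3$, and $(1-w^2)F(w,\lambda)^2\gtrsim\alpha^2\lambda^4/\theta$.

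If $\lambda<-\frac12$, take $w=\lambda$. The bracket in~\eqref{eq:scalar} is positive because $M(w)\succ0$, and it is at most $(1-\lambda^2)^2$. Hence $(1-w^2)F(w,\lambda)^2\gtrsim\alpha^2(1+\lambda)^{-3}$.

In both cases the lower bound is $\gtrsim\alpha^2\psi(\lambda)/(1-q\lambda)$. Applying~\eqref{eq:point} and summing over $m\ge2$ yields
\begin{equation}\label{eq:nonzero}
\alpha^2\bar\omega\Big(\bar R-\frac1{Np}\Big)\lesssim1 .
\end{equation}

\emph{Step 3: the eigenvalue $\lambda_1$.} Let $H_1$ be diagonal, with $\lfloor N/2\rfloor$ entries equal to $1$ and the others equal to $-\lfloor N/2\rfloor/\lceil N/2\rceil$. Take $H=(1-\mu)H_1+\mu I$. Then $\phi_1^TH\phi_1=\mu$ and $h_i^2\ge\frac16$. Inequality~\eqref{eq:schur} with $v=\one$ gives
\[
\sum_t(\phi_1^TF_t\phi_1)^2\le\sum_t\|F_t\|_F^2\le6N/\bar\omega .
\]
We have $A\phi_1=\phi_1/(1-w)$, and $M\succ0$ implies $\phi_1^TM^{-1}\phi_1\ge1/(\phi_1^TM\phi_1)$. So for $0<w<1$,
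\[
\phi_1^TF(w)\phi_1\ge\frac{\alpha w}{1-qw}\Big(1+\frac{\alpha\mu w}{1-w}\Big)^{-1}.
\]
Take $w=1-\theta$ with $\theta=(p+\alpha\mu)/4<\frac12$. The right side is at least $\alpha/(50\theta)$. By~\eqref{eq:point},
\[
\frac{\alpha^2\bar\omega}{N(p+\alpha\mu)}\lesssim1 .
\]
The left side increases with $\alpha$, so the bound also holds for $\alpha'$. Since $\alpha'\mu\le p$, we get
\begin{equation}\label{eq:zero}
\alpha'^2\,\bar\omega/(Np)\lesssim1 .
\end{equation}
Step 1, \eqref{eq:nonzero} and~\eqref{eq:zero} prove (i). Part (iii) uses a localized vector $v$ and is proved in Appendix~\ref{app:lazy}. \qed

\subsection{Proof of Theorem~\ref{thm:tradeoff}}

(i) Under~\eqref{eq:tuning}, $2dp=B/2$ and $4\bar b\le B/4+4\le B/2$, so the cost is at most $B$. Since $1-q\lambda\ge(1-\lambda)/2$, we have
\[
\omega_iR_i\le\frac{16d}B\bar R\le\frac{16d}B\Big(\frac{4d}{NB}+\frac{2\cK}N\Big).
\]
Hence $\Lambda\lesssim\Lambda_B$, and Theorems~\ref{thm:smooth} and~\ref{thm:pl} give the claims.

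(ii) We first show that $\bar\Lambda\gtrsim\Lambda_B$. The cost constraint gives $p\le B/(2d)\le\frac12$ and $\bar b\le B/2$. Therefore $\bar\omega\ge d/(2B)$, and
\[
\bar\omega\bar R\ge\frac{\bar\omega}{Np}\ge\frac{d^2}{NB^2}.
\]
Eigenvalues with $1-\lambda_m\ge p$ satisfy $1-q\lambda_m\le2(1-\lambda_m)$, so they contribute at most $2\bar R$ to $\cK/N$. The remaining eigenvalues are positive and contribute at most $\Gamma$. If there is one, then $d/B\le1/p\le\Gamma$. Thus $d\cK/(NB)\le4\bar\omega\bar R+\Gamma^2$, and $\bar\Lambda\gtrsim\Lambda_B$ follows.

If $\cM^k\not\to0$ on an instance of some $\cQ_\mu$, then $\sum_k\cM^k=\infty$. Otherwise Theorem~\ref{thm:necessary}, with $\mu$ small, gives $\alpha\lesssim1/\Lambda_B$. Take every $f_i$ equal to $\frac12\|x\|^2+e_1^Tx$. Then $S_0=0$, $\Phi=\frac12$ and $\cM^k\ge(1-\alpha)^{2k}$. Hence $\sum_k\cM^k\ge1/(2\alpha)\gtrsim\Lambda_B\Phi$.

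For the last claim let $\mu=1/\kappa$. We may assume that $\cM^k\to0$ throughout $\cQ_\mu$, as otherwise some instance has $\limsup(\cM^k)^{1/k}\ge1$. Theorem~\ref{thm:necessary} and $p\le B/(2d)$ then give
\[
\min\{\alpha\mu,p\}\lesssim\frac1{\kappa\Lambda_B+d/B}.
\]
Take every $f_i$ equal to $\frac\mu2\|x\|^2+e_1^Tx$. The mean of $\bar x^k$ shows that $\cM^k\ge(1-\alpha\mu)^{2k}$. The conditional variance of $\bar x^{k+1}$ and Lemma~\ref{lem:variance} show that, for $k\ge2$,
\[
\cM^{k+1}\ge\mu^2\alpha^2\,\E\|\bar\xi^k\|^2\ge\frac{\mu^2\alpha^2}{N^2}\,pq^{k-1}\sum_i\E\|r_i^1\|^2 .
\]
The last sum is positive by~\eqref{eq:r}. So $\limsup(\cM^k)^{1/k}\ge1-2\min\{\alpha\mu,p\}$. \qed

\section{Examples}

\subsection{Comparison of Different Networks}

The matrices below are vertex-transitive, so all $R_i$ are equal. The algorithm of~\cite{mu} with $p=1/d$, $d\ge16$, and its best step-size then takes $\Theta(\Lambda_\star\Phi/\epsilon)$ iterations. In the last row, $N$ is even and $\phi\perp\one$ has entries $\pm1/\sqrt N$.

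\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lccc}
\toprule
$W$ & order of $\Gamma$ & order of $1+\cK$ & order of $\Lambda_\star$\\
\midrule
$J$ & $1$ & $1$ & $1+d/\sqrt N$\\
lazy walk on a ring & $N^2$ & $N^2$ & $N^2+d/\sqrt N$\\
lazy walk on a hypercube & $\ln N$ & $N$ & $\ln N+\sqrt d+d/\sqrt N$\\
$\frac12(I+J)$ & $1$ & $N$ & $\sqrt d+d/\sqrt N$\\
$J+\frac12\phi\phi^T$ & $1$ & $1$ & $1+d/\sqrt N$\\
\bottomrule
\end{tabular}
\end{center}
The last two matrices both have $\sigma=\frac12$. For $N\ge d^2$ their complexities differ by a factor of order $\sqrt d$.

\subsection{Comparison of Different Allocations and Probabilities}

Let $W=J+\frac12\phi\phi^T$, where now $\phi$ is the unit vector proportional to $e_1-\one/N$, and let $N=d^2$. Only agent 1 mixes slowly, and $[W^2]_{11}\ge\frac14$. With equal batches and a constant budget, Theorem~\ref{thm:necessary}(ii) forces $\alpha L\lesssim d^{-1/2}$. The allocation~\eqref{eq:tuning} with $B=16$ allows $\alpha L\asymp1$. So Algorithm~\ref{alg} is faster by a factor of order $\sqrt d$ than any constant-cost tuning of the algorithm in~\cite{mu}.

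Next let $W$ be any lazy matrix, with $b_i=1$ and $p=\frac12$. Theorem~\ref{thm:necessary}(ii) again forces $\alpha L\lesssim d^{-1/2}$, while each iteration costs at least $d$ queries. The worst-case query complexity is $\Omega(d^{3/2}/\epsilon)$. When the spectral gap is constant, this is worse by $\sqrt d$ than the complexity at $p=1$. The deterioration of the bound of~\cite{mu} at intermediate $p$ is therefore a property of the algorithm.

\subsection{Several Communication Rounds per Iteration}

Our theorems allow negative entries in $W$, so they apply to Chebyshev-accelerated mixing~\cite{scaman}. With $\cO(\ln N/\sqrt{1-\sigma})$ rounds per iteration, all nontrivial eigenvalues have modulus at most $\frac12N^{-1/8}$, and $\cK/N\lesssim N^{-1/2}$. If $B=d/\sqrt N\ge16$, then $\Lambda_B\asymp1$. The method then uses $\cO(d+d/(\sqrt N\epsilon))$ queries per agent and $\cO(\ln N/(\sqrt{1-\sigma}\,\epsilon))$ rounds, in line with the first-order results of~\cite{destress,dearest}.

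The logarithm cannot be dropped for this algorithm. Suppose that each mixing step uses $\ell$ rounds on a graph of maximum degree $D$. Then $W^2e_i$ has at most $(D+1)^{2\ell}$ nonzero entries, and they sum to one. Hence
\[
R_i\ge\tfrac12\|W^2e_i\|^2\ge\tfrac12(D+1)^{-2\ell},\qquad \bar\Lambda\gtrsim\sqrt{d/B}\,(D+1)^{-\ell},
\]
whatever the weights are. For $B=d/\sqrt N$ and bounded $D$, a constant step-size needs $\ell=\Omega(\ln N)$, even on an expander.

\section{Conclusion}

We determined the trade-off between sampling cost and convergence rate for gradient tracking with VR-GE on every symmetric network. The estimator gains a factor $\sqrt N$ in queries when the dimension is large. The gain is limited by noise that the network feeds back into the estimator, which is measured by the Kemeny constant, and sampling in proportion to return numbers is optimal. Directed networks, and the threshold for almost sure convergence, which may be larger than the mean-square threshold, remain open.

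\appendix

\section{Proof of Lemma~\ref{lem:variance}}\label{app:variance}

Let $D_i^k=\frac d{b_i}\sum_je_{l_j}e_{l_j}^T$ be formed from the coordinates that agent $i$ draws at iteration $k$. For fixed $v$, we have $\E D_i^kv=v$ and $\E\|(D_i^k-I)v\|^2=\frac{d-1}{b_i}\|v\|^2$. Step 3 reads
\[
r_i^k=(1-\zeta_i^k)\big(r_i^{k-1}+(D_i^k-I)\Delta y_i^k\big).
\]
The vectors $x^k$, $\Delta y^k$ and $r^{k-1}$ are determined by the earlier draws. Given those draws, the $r_i^k$ are independent with means $qr_i^{k-1}$. Taking second moments gives~\eqref{eq:r}. Finally, $\E\|r_i^k\|^2=q^2\E\|r_i^{k-1}\|^2+\E\|\xi_i^k\|^2$ and $q-q^2=pq$, which gives~\eqref{eq:xi}. \qed

\section{Proof of Lemma~\ref{lem:filter}}\label{app:filter}

Let $|w|=\rho$, and let $a\in[0,1)$ satisfy $\eta\le(1-a)/4$. Since $\rho-1\le\eta$, we have $|1-aw|\ge\frac34(1-a)$. Also $|1-w|\le|1-aw|+\rho(1-a)$. Together these give
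\begin{equation}\label{eq:sector}
|1-aw|\gtrsim1-a+|1-w| .
\end{equation}
This applies to $a=q$ and to $a=|\lambda|$. Moreover, $|1-\rho e^{\mathrm i\vartheta}|\ge2|\vartheta|/\pi$ for $|\vartheta|\le\pi$. Hence, for $\beta>0$ and $j\in\{2,4\}$,
\begin{equation}\label{eq:integral}
\big\langle(\beta+|1\pm w|)^{-j}\big\rangle\lesssim\beta^{1-j}.
\end{equation}

Suppose $\lambda\ge0$, and put $\gamma=1-\lambda\ge1/\Gamma$ and $t=|1-w|$. Then $|\chi|\le\gamma+t$, so $|\varphi|\lesssim(\gamma+t)^{-1}$. This and~\eqref{eq:integral} give the first two bounds. For the third,
\[
\Big|\varphi\,\frac{1-w}{1-qw}\Big|\lesssim\frac t{(\gamma+t)(p+t)}\le\frac1{\gamma+p+t}.
\]
Now use~\eqref{eq:integral}, $\gamma+p\ge1-q\lambda$ and $\lambda^4\le\psi(\lambda)$.

Suppose $\lambda<0$. Applying~\eqref{eq:sector} at $-w$ gives $|\varphi|\lesssim(1+\lambda+|1+w|)^{-2}$. So $|\varphi|\lesssim(1+\lambda)^{-2}$ and $\langle|\varphi|^2\rangle\lesssim(1+\lambda)^{-3}$. The third bound follows because $|1-w|\lesssim|1-qw|$ and $1-q\lambda\le2$. \qed

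\section{Proof of Lemma~\ref{lem:loop}}\label{app:loop}

Let $Y_i=\sum_{\tau\le k}\rho^{2\tau}\E\|\Delta y_i^\tau\|^2$. Since $q\rho^2\le1-p/2$, the weighted sums of~\eqref{eq:r} and~\eqref{eq:xi} give
\begin{equation}\label{eq:sums}
\sum_{\tau\le k}\rho^{2\tau}\E\|r_i^\tau\|^2\le\frac{2\omega_i}pY_i,\qquad
\sum_{\tau\le k}\rho^{2\tau}\E\|\xi_i^\tau\|^2\le3\omega_iY_i .
\end{equation}
The residuals of different agents are orthogonal by Lemma~\ref{lem:variance}, and $R_i\ge1/(Np)$. Therefore
\begin{equation}\label{eq:rbar}
\|\bar r\|_*^2\le\frac1N\sum_i\frac{2\omega_i}{Np}Y_i\le2\Lambda^2\|\Delta y\|_*^2 .
\end{equation}

Multiply~\eqref{eq:filter} by $\chi(w)(I-J)$. The left side becomes the series of $z/\Gamma$ or of $\Delta z$. We bound the three terms on the right by Parseval's identity on $|w|=\rho$ and the three bounds of Lemma~\ref{lem:filter}. All filters are causal, so their inputs may be truncated at time $k$.

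The first term has norm $\lesssim\alpha\sqrt{S_0}$, and the second has norm $\lesssim\alpha\Gamma\|\Delta y\|_*$. At time $\tau$ the third has the form $\sum_tP_t\xi^{\tau-t}$, where the deterministic matrices $P_t$ satisfy
\[
\sum_t\rho^{2t}\|P_te_i\|^2\lesssim\alpha^2\sum_{m\ge2}[\phi_m]_i^2\,\frac{\psi(\lambda_m)}{1-q\lambda_m}\le\alpha^2R_i .
\]
By orthogonality, its mean square is $\sum_{t,i}\|P_te_i\|^2\,\E\|\xi_i^{\tau-t}\|^2$. By~\eqref{eq:sums}, its squared norm is $\lesssim\frac{\alpha^2}N\sum_iR_i\omega_iY_i\le\alpha^2\Lambda^2\|\Delta y\|_*^2$. Altogether,
\begin{equation}\label{eq:z}
\Gamma^{-1}\|z\|_*+\|\Delta z\|_*\lesssim\alpha\sqrt{S_0}+\alpha\Lambda\|\Delta y\|_* .
\end{equation}

Smoothness and~\eqref{eq:bias} give $\|\Delta y\|_*\le\|\Delta\bar x\|_*+\|\Delta z\|_*+2U$. Insert~\eqref{eq:z}. For small $c$ the term $\alpha\Lambda\|\Delta y\|_*$ is absorbed, and multiplying by $\Lambda$ leaves
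\begin{equation}\label{eq:dy}
\Lambda\|\Delta y\|_*\lesssim\Lambda\|\Delta\bar x\|_*+\Lambda U+\sqrt{S_0}.
\end{equation}
Since $\alpha\Gamma\le1$, \eqref{eq:z} also gives $\|z\|_*\lesssim\sqrt{S_0}+\Lambda\|\Delta y\|_*$. Finally, $\|\bar g-\nabla f(\bar x)\|_*\le\|\bar r\|_*+\|z\|_*+U$. The lemma follows from~\eqref{eq:rbar} and~\eqref{eq:dy}. \qed

\section{Proof of Lemma~\ref{lem:necessary}}\label{app:necessary}

On a quadratic instance $y^k=Hx^k+a$, and the state $(x^k,s^k,g^k)$ evolves by i.i.d.\ affine maps. Its first and second moments thus obey a fixed linear recursion, and $\cM^k$ is a linear recurrence sequence. Such a sequence decays geometrically if it tends to zero. By strong convexity, $\sum_k\E\|x_i^k-x^*\|^2<\infty$ for each $i$. In particular, $X_i=\sum_k\E\|\Delta x_i^k\|^2$ is finite.

Put $\beta=\alpha w(1-w)$ and $P=(I-wW)^2(I+\beta A^2H)$. Substituting $\widehat{\Delta y}=(1-w)H\hat x$ into~\eqref{eq:filter} gives
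\begin{equation}\label{eq:closed}
\hat x=-\alpha w\,P^{-1}\Big[Wa+\frac{1-w}{1-qw}W^2\hat\xi\Big].
\end{equation}
The sequence $\E x^k$ is bounded for every $a$. Hence the power series $T=P^{-1}W^2$ converges for $|w|<1$. There it satisfies $(I+\beta A^2H)T=A^2$, and so
\[
(I+\beta A^2H)(I-\beta TH)=I .
\]
Thus $\det M=\det(I+\beta A^2H)\ne0$ for $|w|<1$. For real $w$ the matrix $M$ is symmetric, and $M(0)=I$. By continuity, $M\succ0$ on $(-1,1)$.

From $(I+\beta A^2H)A=AM$ we get $T=AM^{-1}A$. So the series of $F$ converges for $|w|<1$, and each $F_t$ is symmetric. Multiplying~\eqref{eq:closed} by $1-w$ gives
\[
\Delta x^k=\E\Delta x^k-\sum_tF_t\,\xi^{k-t}.
\]

Now take all $a_i=e_1$. Then $\Delta x_i^1=-\alpha e_1$, so $X_i>0$. Put $V_{ij}=\sum_t[F_t]_{ij}^2$ and $Z_j=\omega_jh_j^2X_j>0$. Orthogonality and~\eqref{eq:xi} give
\[
X_i\ge\sum_jV_{ij}\sum_k\E\|\xi_j^k\|^2\ge\sum_jV_{ij}Z_j .
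\]
Since $V$ is symmetric and $2v_iv_j\le v_i^2Z_j/Z_i+v_j^2Z_i/Z_j$, we conclude that
\[
\sum_{i,j}v_iv_jV_{ij}\le\sum_i\frac{v_i^2}{Z_i}\sum_jV_{ij}Z_j\le\sum_i\frac{v_i^2X_i}{Z_i}.
\]
This is~\eqref{eq:schur}. \qed

\section{Proof of Lemma~\ref{lem:H}}\label{app:H}

Regard $Y=\sqrt N[\phi_2]_i$, with $i$ uniform, as a random variable. It has mean zero and variance one, so the event $S=\{|Y|>2\}$ has probability at most $\frac14$.

If $\E[Y^2\one_S]\ge\frac12$, let $H_0$ have diagonal $\one_S-\Pr(S)$. Then $\phi_2^TH_0\phi_2\ge\frac14$.

Otherwise $\E|Y|\ge\frac12\E[Y^2(1-\one_S)]\ge\frac14$. Let $H_0$ have diagonal $\frac12(\operatorname{sgn}Y-\E\operatorname{sgn}Y)$. Then $\phi_1^TH_0\phi_2=\frac12\E|Y|\ge\frac18$.

In both cases the compression of $H_0$ to $\operatorname{span}\{\phi_1,\phi_2\}$ has an eigenvalue of modulus at least $\frac18$. Replace $H_0$ by $-H_0$ if necessary. \qed

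\section{Proof of Theorem~\ref{thm:necessary}(iii)}\label{app:lazy}

Here all eigenvalues lie in $[0,1]$ and all $\omega_i$ equal $\bar\omega$. Take $H=I$ and fix $i$. Put $\pi_j=[W^j]_{ii}$ and $n_0=\min\{1/p,1/(1-\lambda_2)\}\ge1$. Let $n$ maximize $j\pi_j$ over the integers $1\le j\le n_0$. We claim that
\begin{equation}\label{eq:claim}
\alpha^2\bar\omega\,n\pi_n\lesssim1 .
\end{equation}
Part (ii) and laziness give $\alpha^2\bar\omega\le16$, which settles the case $n<8$.

For $n\ge8$, let $\ell=\lfloor n/4\rfloor$, $v=W^\ell e_i$ and $w=1-\frac1{2n}$. Then $v$ is a probability vector. Since $n/4\le2\ell\le n$, the choice of $n$ gives $\|v\|^2=\pi_{2\ell}\le4\pi_n$. We also have $p\le1/n$, and $\alpha\lesssim1/n$ by Step 1. So~\eqref{eq:scalar} yields, for all $\lambda\in[0,1]$,
\[
F(w,\lambda)\gtrsim\frac{\alpha n\lambda^2}{(1+n(1-\lambda))^2}\gtrsim\alpha n\lambda^2e^{-n(1-\lambda)/4}\ge\alpha n\lambda^{2+n/4}.
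\]
As $2\ell+2+n/4\le n$, it follows that $v^TF(w)v\gtrsim\alpha n\pi_n$. By~\eqref{eq:point}, Jensen's inequality and~\eqref{eq:schur},
\[
\alpha^2n\pi_n^2\lesssim\sum_t(v^TF_tv)^2\le\sum_{j,j'}v_jv_{j'}\sum_t[F_t]_{jj'}^2\le\frac{4\pi_n}{\bar\omega}.
\]
This proves~\eqref{eq:claim}.

For $m\ge2$ we have $\frac1{1-q\lambda_m}\le\min\{n_0,\frac1{1-\lambda_m}\}\lesssim\sum_{0\le j\le n_0}\lambda_m^j$. Since $\psi\le1$ on $[0,1]$,
\[
R_i-\frac1{Np}\lesssim\sum_{0\le j\le n_0}\pi_j\le1+n\pi_n(1+\ln n_0).
\]
Combining this with~\eqref{eq:claim}, \eqref{eq:zero} and $n_0\le\Gamma$ gives $\alpha'^2\bar\omega R_i\lesssim1+\ln\Gamma$. Step 1 completes the proof. \qed

\end{document}
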